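\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newcommand{\lm}{\lambda}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{thmj}{Theorem}
\newtheorem{lemj}{Lemma}
\newtheorem{corj}{Corollary}
\newtheorem{assj}{Assumption}
\newtheorem{remj}{Remark}
\newcommand{\pb}{\noindent\textbf{Proof. }}
\newcommand{\pe}{\hfill\rule{4pt}{8pt}\medskip}
\renewcommand{\top}{{\mathrm{T}}}

\begin{document}
\title{Optimal Consensus for Uncertain Non-minimum-phase Linear Multi-agent Systems by Low-order Periodic Output Feedback}
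\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: Tang and Zhu solved the robust optimal output consensus problem by fixed-gain output feedback for minimum-phase agents with known relative degree and control direction. We remove these three restrictions. The agents are heterogeneous multivariable linear systems with unknown constant disturbances, and their matrices depend continuously on a constant parameter in a known compact set. The digraph is fixed and strongly connected, and the costs have Lipschitz gradients and a strongly convex sum. We prove that optimal consensus with convergent states and inputs is achievable if and only if each possible agent is stabilizable, detectable, and satisfies the rank condition of integral control. In that case one non-adaptive controller using real-time gradients solves the problem. Its tracking part is linear and periodic, and consists of the input integrators and a single scalar filter, whatever the order of the agent. Every exponential rate below the limit set by the uncontrollable and unobservable modes can be assigned, and no controller makes the states converge faster than that limit.

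\section{Introduction}

In an optimal consensus problem, agents that communicate only with their neighbors must agree on the minimizer of the sum of their private costs. For single integrators, continuous-time algorithms of proportional-integral type are well established \cite{gharesifard,kia}. For physical agents, the agreement must be reached by the outputs of dynamical systems whose states are often unmeasured and whose models are inexact.

When the models are known, the embedded design of Tang, Deng and Hong \cite{embedded} splits the task between an optimal signal generator and local tracking controllers. Zhang, Liu, Ji and Wang \cite{zhanglinear} treated known heterogeneous linear agents on unbalanced digraphs with real-time gradients, that is, gradients evaluated at the current outputs. Their rank condition forces $C_iB_i$ to have full row rank.

For uncertain agents, Tang and Zhu \cite{source} combined the embedded design with integral action and a high-gain observer. Their main theorem covers any compact parameter set on weight-balanced digraphs, provided that the agents are single-input single-output (SISO) and minimum-phase, with a known relative degree and a known sign of the high-frequency gain. Zhang, Liu, Wang and Ji \cite{zhangnonlinear} obtained a semi-global output feedback result for nonlinear agents on unbalanced digraphs, again with stable zero dynamics, known relative degree and known sign. Tang \cite{direction} allowed unknown signs for chains of integrators by means of Nussbaum gains. That design measures the output derivatives, and its real-time gradient version needs a sign common to all agents. More recent work gives matrix inequality conditions for suboptimal coordination under uncertain input nonlinearities \cite{namba}, and learns cooperative output regulators from data \cite{linhuang}. To our knowledge, the compact families of linear agents for which one non-adaptive controller achieves exact optimal consensus have not been characterized.

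For a single plant, there are two classical ways to go beyond minimum phase. One is nonlinear switching among candidate controllers \cite{fu,millerdavison}. The other is linear periodic control, first developed for finite families and for gain margins \cite{kpt,kabamba,rossi}. The result closest to our local design is due to Miller \cite{miller}, who obtained near optimal LQR performance with one linear periodic controller for a compact set of controllable and observable SISO plants of fixed order; see \cite{luo} for the first-order case and \cite{vale} for step tracking. That result does not cover all the families in \cite{source}, which may lose controllability or observability at some parameter values.

In this paper we develop a periodic design that tolerates such losses and needs only one state besides the integrators. We work with a fixed strongly connected digraph, Lipschitz gradients, a strongly convex global cost, and constant parameters in a known compact set. The contributions are the following.
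\begin{itemize}
\item First, we characterize solvability when the states and inputs must converge under unknown constant disturbances. The classical conditions for regulating each possible agent separately are necessary, and they suffice for one fixed distributed controller. The agents may be multivariable and non-minimum-phase. Their relative degrees, control directions and McMillan degrees may change with the parameter.
\item Second, an agent with $m_i$ inputs needs a tracking compensator of order only $m_i+1$. For SISO agents this is two, compared with the relative degree plus one in \cite{source}. The order is in general the least possible among stabilizing linear compensators with constant or periodic coefficients.
\item Third, we find the supremum of the exponential rates of state convergence over all output feedback controllers, including centralized ones that know the parameter. Our controller attains every smaller rate with real-time gradients, and the periodic schedules of different agents need not be synchronized.
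\end{itemize}

Sections \ref{sec:pre} and \ref{sec:form} fix the notation and the problem. Section \ref{sec:main} contains the design and the converse results. Section \ref{sec:ex} works out two examples, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\col(\cdot)$ for vertical stacking, and ${\bm 1}$ for the all-ones vector. For a signal $g$ and $\lm>0$, put
\[
\|g\|_{\lm,t}=\operatorname*{ess\,sup}_{0\le s\le t}e^{\lm s}\|g(s)\|.
\]
The letters $c,c'$ denote positive constants that may change from line to line. They never depend on time, initial states, disturbances or the uncertain parameter.

\subsection{Graph theory}

Let $\mathcal G$ be a digraph on $\{1,\dots,N\}$, $N\ge2$, with $a_{ij}>0$ if node $i$ receives from node $j\ne i$ and $a_{ij}=0$ otherwise. Its Laplacian is defined by $(Lz)_i=\sum_ja_{ij}(z_i-z_j)$. If $\mathcal G$ is strongly connected, the following facts hold \cite{bullo,zhanglinear}. Zero is a simple eigenvalue of $L$, and the others have positive real parts. There is a vector $r$ with positive entries such that $r^\top L=0$ and $r^\top{\bm 1}=1$. The matrix $e^{-Lt}$ has a positive diagonal and tends exponentially to ${\bm 1}r^\top$. For a weight-balanced digraph, $r_i=1/N$.

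Let the columns of $M_2\in\R^{N\times(N-1)}$ be an orthonormal basis of ${\bm 1}^\perp$, and put $M_L=M_2^\top LM_2$. Then $M_2^\top L=M_LM_2^\top$ and $-M_L$ is Hurwitz. When graph matrices act on stacked vectors in $\R^{Np}$, we omit the factor $\otimes I_p$.

\subsection{Convex analysis}

A differentiable function $f\colon\R^p\to\R$ is $\underline l$-strongly convex, with $\underline l>0$, if $(\nabla f(y)-\nabla f(y'))^\top(y-y')\ge\underline l\|y-y'\|^2$ for all $y,y'$. It then has a unique minimizer, which is the only zero of $\nabla f$. The gradient is $\bar l$-Lipschitz if $\|\nabla f(y)-\nabla f(y')\|\le\bar l\|y-y'\|$ for all $y,y'$.

\section{Problem statement}\label{sec:form}

The agents are described by
\begin{equation}\label{sys:agent}
\dot x_i=A_i(w)x_i+B_i(w)u_i+d_i,\qquad y_i=C_i(w)x_i,\qquad i=1,\dots,N,
\end{equation}
where $x_i\in\R^{n_i}$, $u_i\in\R^{m_i}$ and $y_i\in\R^p$. The disturbances $d_i\in\R^{n_i}$ and the parameter $w$ are constant and unknown. The matrices are continuous functions of $w$ on a known compact set $\W\subset\R^{n_w}$. Different agents may depend on different components of $w$.

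Agent $i$ has a differentiable cost $f_i\colon\R^p\to\R$. It measures $y_i(t)$ and $\nabla f_i(y_i(t))$, and receives controller variables from its neighbors in $\mathcal G$. Let $y^*$ solve
\begin{equation}\label{opt:main}
\min_{y\in\R^p}\ f(y)=\sum\nolimits_{i=1}^Nf_i(y).
\end{equation}
The \emph{robust distributed optimal output consensus (DOOC) problem} asks for one distributed controller with the following property. For all $w\in\W$, all $d_i$ and $x_i(0)$, and all costs in the class given by Assumption \ref{ass:cost} below, the trajectories exist on $[0,\infty)$, the signals $x_i(t)$ and $u_i(t)$ have finite limits, and $y_i(t)\to y^*$.

\begin{remj}
The formulation in \cite{source} has no disturbances, asks only for convergence of the outputs, and lets agent $i$ evaluate $\nabla f_i$ at any point. A solution of the present problem therefore also solves that one. Our necessity statements refer to the present formulation.
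\end{remj}

\section{Main Results}\label{sec:main}

We follow the embedded approach of \cite{embedded,source}. We first build a signal generator that may be paused for short intervals. We then solve the tracking problem by idealized jumps of the state, and finally reproduce these jumps by output feedback during the pauses.

\begin{assj}\label{ass:cost}
For given constants $0<\underline l\le N\bar l$, each $\nabla f_i$ is $\bar l$-Lipschitz and $f$ is $\underline l$-strongly convex.
\end{assj}

\begin{assj}\label{ass:graph}
The digraph $\mathcal G$ is strongly connected.
\end{assj}

\begin{assj}\label{ass:plant}
For each $i$ and $w\in\W$, the triple $(A_i(w),B_i(w),C_i(w))$ is stabilizable and detectable, and the following holds at $s=0$:
\begin{equation}\label{eq:rank}
\rank\begin{bmatrix}A_i(w)-sI&B_i(w)\\C_i(w)&0\end{bmatrix}=n_i+p.
\end{equation}
\end{assj}

Each assumption is weaker than its counterpart in \cite{source}. In particular, for a minimum-phase SISO agent with a well-defined relative degree, the matrix in \eqref{eq:rank} is nonsingular whenever $\re s\ge0$, and this implies Assumption \ref{ass:plant}. For a single $w$, Assumption \ref{ass:plant} is Davison's condition for regulation against constant signals \cite{davison}. It imposes no relation between different values of $w$.

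We call an eigenvalue \emph{hidden} if it is uncontrollable or unobservable, and define
\begin{equation}\label{eq:lstar}
\lm^*=\inf\{-\re s:\ s\text{ is a hidden eigenvalue of some agent for some }w\in\W\}.
\end{equation}
By the Popov--Belevitch--Hautus (PBH) test, these eigenvalues form a compact set. Hence $\lm^*>0$ under Assumption \ref{ass:plant}. If all the realizations are minimal, then $\lm^*=\infty$.

\subsection{Optimal signal generation}

A piecewise constant function $\sigma\colon\R\to\{0,1\}$ is called a \emph{$\delta$-gate} if $\int_s^t(1-\sigma)\le\delta(t-s+1)$ for all $s\le t$. Given gates $\sigma_i$, consider
\begin{equation}\label{sys:generator}
\begin{split}
\dot z_i&=-\sigma_i(t)\Big[\frac{\alpha}{\hat r_i}\nabla f_i(y_i)+2\beta\sum\nolimits_{j}a_{ij}(z_i-z_j)+\beta\sum\nolimits_{j}a_{ij}(v_i-v_j)\Big],\\
\dot v_i&=\beta\sum\nolimits_{j}a_{ij}(z_i-z_j),
\end{split}
\end{equation}
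with $z_i,v_i\in\R^p$. If $r_i$ is known, as for weight-balanced digraphs, we take $\hat r_i=r_i$. Otherwise $\hat r_i$ is the $i$th entry of $q_i\in\R^N$, where
\begin{equation}\label{sys:eigen}
\dot q_i=-\rho\sum\nolimits_ja_{ij}(q_i-q_j),\qquad q_i(0)=\text{the $i$th unit vector}.
\end{equation}
Apart from the gates and the scaling, \eqref{sys:generator} is the generator of \cite{gharesifard,tangwang,source} driven by real-time gradients, and \eqref{sys:eigen} is the estimator used in \cite{zhanglinear,zhangnonlinear}.

Let $z=\col(z_1,\dots,z_N)$, $v=\col(v_1,\dots,v_N)$, $e_i=y_i-z_i$ and $\tilde f(z)=\sum_if_i(z_i)/r_i$. Define $\zeta=\col(\bar z_1,\bar z_2,\bar v_2)$ by
\[
\bar z_1=r^\top z-y^*,\qquad \bar z_2=M_2^\top z,\qquad \bar v_2=M_2^\top v+\frac{\alpha}{\beta}M_L^{-1}M_2^\top\nabla\tilde f({\bm 1}y^*),
\]
and put $\Omega_0=\|\zeta(0)\|+\sum_i\|\nabla f_i(y^*)\|$. Note that
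\begin{equation}\label{eq:zrec}
z-{\bm 1}y^*={\bm 1}\bar z_1+(I-{\bm 1}r^\top)M_2\bar z_2.
\end{equation}

\begin{lemj}\label{lem:generator}
Let Assumptions \ref{ass:cost}--\ref{ass:graph} hold and let $\lm>0$. There are positive constants $\alpha,\beta,\rho,\gamma,\delta_0$, determined by $\lm,\underline l,\bar l$ and $\mathcal G$, such that for all $\delta_0$-gates $\sigma_i$ and all continuous signals $y_i$,
\begin{equation}\label{eq:gengain}
\|\zeta\|_{\lm,t}+\|\dot z\|_{\lm,t}\le\gamma\Big(\Omega_0+\sum\nolimits_i\|\sigma_ie_i\|_{\lm,t}\Big),\qquad t>0.
\end{equation}
\end{lemj}

\pb
{\em Step 1}: the nominal generator. Suppose that $\sigma_i=1$, $\hat r_i=r_i$ and $y_i=z_i$. Put $\Theta=\nabla\tilde f(z)-\nabla\tilde f({\bm 1}y^*)$ and $\vartheta=\col(\bar z_2,\bar v_2)$. Since $r^\top\nabla\tilde f({\bm 1}y^*)=\nabla f(y^*)=0$,
\begin{equation}\label{eq:nominal}
\dot{\bar z}_1=-\alpha r^\top\Theta,\qquad
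\dot\vartheta=\beta\mathcal L\vartheta-\alpha\begin{bmatrix}M_2^\top\Theta\\0\end{bmatrix},\qquad
\mathcal L=\begin{bmatrix}-2&-1\\1&0\end{bmatrix}\otimes M_L.
\end{equation}
The $2\times2$ factor has the double eigenvalue $-1$, so $\mathcal L$ is Hurwitz. Let $P_L$ solve $\mathcal L^\top P_L+P_L\mathcal L=-I$, and put $W_{\mathrm o}=\|\bar z_1\|^2+\vartheta^\top P_L\vartheta$. By \eqref{eq:zrec} and Assumption \ref{ass:cost},
\[
\|\Theta\|\le c(\|\bar z_1\|+\|\vartheta\|),\qquad \bar z_1^\top r^\top\Theta\ge\underline l\|\bar z_1\|^2-c\|\bar z_1\|\|\vartheta\|.
\]
Young's inequality gives $\dot W_{\mathrm o}\le-\alpha\underline l\|\bar z_1\|^2-(\beta-c'\alpha)\|\vartheta\|^2$, with $c'$ independent of $\alpha$ and $\beta$. We take $\alpha=2(\lm+2)/\underline l$ and $\beta=c'\alpha+2(\lm+2)\|P_L\|$. Then $\dot W_{\mathrm o}\le-2(\lm+2)W_{\mathrm o}$.

{\em Step 2}: the perturbations. If \eqref{sys:eigen} is used, then $\hat r_i(t)=[e^{-\rho Lt}]_{ii}$ is bounded away from zero, and we fix $\rho$ so large that $|1/\hat r_i-1/r_i|\le ce^{-\lm t}$. Let $\Psi$ be the nominal right-hand side of the $z$-equation. By \eqref{eq:zrec} and \eqref{eq:nominal}, $\|\Psi\|\le c\|\zeta\|$. The actual equation is
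\[
\dot z_i=\sigma_i\Big[\Psi_i-\frac{\alpha}{\hat r_i}\big(\nabla f_i(y_i)-\nabla f_i(z_i)\big)-\Big(\frac{\alpha}{\hat r_i}-\frac{\alpha}{r_i}\Big)\nabla f_i(z_i)\Big].
\]
With $\iota=\sum_i(1-\sigma_i)$ and $\varpi=\sum_i\sigma_i\|e_i\|+\Omega_0e^{-\lm t}$, it follows that
\begin{equation}\label{eq:pert}
\|\dot z-\Psi\|\le c\big[(\iota+e^{-\lm t})\|\zeta\|+\varpi\big].
\end{equation}
Hence $U=\sqrt{W_{\mathrm o}}$ satisfies, almost everywhere and for some constant $c_1$,
\[
\dot U\le\big[-(\lm+2)+c_1(\iota+e^{-\lm t})\big]U+c_1\varpi.
\]
Take $\delta_0=1/(Nc_1)$. The integral of the bracket over $[s,t]$ is then at most $-(\lm+1)(t-s)+1+c_1/\lm$. The comparison lemma yields $\|U\|_{\lm,t}\le c(U(0)+\|\varpi\|_{\lm,t})$. Together with \eqref{eq:pert} and $\|\Psi\|\le c\|\zeta\|$, this proves \eqref{eq:gengain}.
\pe

By \eqref{eq:gengain}, the tracking error matters only while $\sigma_i=1$. During its pauses an agent may use large transients without disturbing the optimization.

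\subsection{Integral control with ideal state jumps}

We now fix an agent and drop the index $i$. We treat $\dot u$ as the new input and use the standard velocity form of integral control. The vector $\xi=\col(Ax+Bu+d,\ y-z)\in\R^\nu$, $\nu=n+p$, satisfies
\begin{equation}\label{sys:translated}
\dot\xi=F\xi+G\dot u-H^\top\dot z,\qquad y-z=H\xi,
\end{equation}
where
\[
F=\begin{bmatrix}A&0\\C&0\end{bmatrix},\qquad G=\begin{bmatrix}B\\0\end{bmatrix},\qquad H=\begin{bmatrix}0&I_p\end{bmatrix}.
\]
The matrix $[F-sI\ \ G]$ has rank $p+\rank[A-sI\ \ B]$ for $s\ne0$, and full row rank at $s=0$ by \eqref{eq:rank}. The eigenvectors of $F$ in $\ker H$ are the vectors $\col(x,0)$ with $x$ an eigenvector of $A$ in $\ker C$. Therefore, for a fixed $\mu\in(0,\lm^*)$ and all $w\in\W$:
\begin{itemize}
\item[(P1)] every eigenvalue $s$ of $F$ with $\re s\ge-\mu$ is controllable and observable for $(F,G,H)$;
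\item[(P2)] $FH^\top=0$ and $HH^\top=I_p$.
\end{itemize}
Lemmas \ref{lem:jump}--\ref{lem:track} use only (P1), (P2) and the continuity of $(F,G,H)$ on $\W$.

For $T\ge1$ and $\kappa>0$, define
\begin{equation}\label{eq:J}
R=[G\ \ FG\ \cdots\ F^{\nu-1}G],\qquad
Q=\int_0^Te^{2\mu t}e^{F^\top t}H^\top He^{Ft}\,\dd t,\qquad
J=e^{-\kappa RR^\top Q}.
\end{equation}
Our ideal controller alternates free motion with the jump $\xi\mapsto J\xi$. Finite-horizon Gramians have been used for stabilization since Kleinman \cite{kleinman}. Here they may be singular, so we avoid inverses and work with the seminorm
\[
|\xi|_T=(\xi^\top Q\xi)^{1/2}=\Big(\int_0^Te^{2\mu t}\|He^{Ft}\xi\|^2\,\dd t\Big)^{1/2}.
\]
The last expression also defines $|\xi|_\infty\in[0,\infty]$.

We record two elementary facts. First, let $Y=Q^{1/2}R$. Then $Q^{1/2}J=e^{-\kappa YY^\top}Q^{1/2}$, and $\|e^{-\kappa YY^\top}Y\|\le\max_{s\ge0}se^{-\kappa s^2}\le\kappa^{-1/2}$. Thus, for all vectors $\xi$ and $\omega$,
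\begin{equation}\label{eq:Jfacts}
|J\xi|_T\le|\xi|_T,\qquad |JR\omega|_T\le\kappa^{-1/2}\|\omega\|.
\end{equation}
Second, let $O=\col(H,HF,\dots,HF^{\nu-1})$. Let $S$ be the companion matrix of $\det(sI-F)$ with ones on the superdiagonal, and put $S_o=S\otimes I_p$, $S_c=S^\top\otimes I_m$ and $E=[I_p\ 0\ \cdots\ 0]$. The Cayley--Hamilton theorem gives
\begin{equation}\label{eq:CH}
OF=S_oO,\qquad FR=RS_c,\qquad He^{Ft}=Ee^{S_ot}O.
\end{equation}
The pair $(E,S_o)$ is observable for every $w$, so its Gramian on $[0,1]$ is uniformly positive definite on $\W$. Hence there is $c_0$, independent of $w$ and of $T\ge1$, such that
\begin{equation}\label{eq:c0}
\|O\xi\|\le c_0|\xi|_T,\qquad \max_{0\le t\le1}\|He^{Ft}\xi\|\le c_0|\xi|_T.
\end{equation}

\begin{lemj}\label{lem:jump}
Suppose (P1) holds. For every $\e>0$ there are $T\ge1$ and $\kappa>0$ such that, for all $w\in\W$ and $\tau\in[0,1]$,
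\begin{align}
|Je^{F\tau}\xi|_T&\le(1+\e)e^{-\mu\tau}|\xi|_T&&\text{for all }\xi\in\R^\nu,\label{eq:contract}\\
|J\xi|_T&\le\e\|\xi\|&&\text{for all }\xi\in\ker F.\label{eq:kill}
\end{align}
\end{lemj}

\pb
By compactness, it suffices to find for each $w_0\in\W$ a neighborhood on which both inequalities hold for all sufficiently large $T$ and $\kappa$. The constants below are uniform on this neighborhood and independent of $T$ and $\kappa$.

{\em Step 1}: spectral splitting. Choose contours $\mathcal C_u$ and $\mathcal C_s$, symmetric about the real axis and bounding disjoint regions. Let $\mathcal C_u$ enclose the eigenvalues of $F(w_0)$ with $\re s\ge-\mu$. Let $\mathcal C_s$ enclose the others and lie in $\{\re s\le-\mu-\varsigma\}$ for some $\varsigma>0$. Near $w_0$, the contours still enclose all the eigenvalues, and the resolvents of $F$, $S_o$ and $S_c$ are bounded on them. Let $\Pi$ and $\Pi_c$ be the Riesz projectors of $F$ and $S_c$ for $\mathcal C_u$. They are real and continuous in $w$, and their ranks are constant. Write $\xi_u=\Pi\xi$ and $\xi_s=\xi-\xi_u$. By \eqref{eq:CH},
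\[
He^{Ft}\xi_s=\frac1{2\pi\mathrm i}\oint_{\mathcal C_s}e^{st}E(sI-S_o)^{-1}\,\dd s\ O\xi.
\]
With \eqref{eq:c0}, this gives
\begin{equation}\label{eq:stable}
e^{\mu t}\|He^{Ft}\xi_s\|\le ce^{-\varsigma t}|\xi|_T,\qquad t\ge0.
\end{equation}

At $w_0$, the restriction of $(F,\Pi G)$ to $\ran\Pi$ is controllable by (P1), so $\Pi R$ maps onto $\ran\Pi$. By continuity of singular values, it does so near $w_0$ with a uniformly bounded right inverse. Since $\Pi R=R\Pi_c$, every $\xi'\in\ran\Pi$ can be written as $R\omega$ with $\|\omega\|\le c\|\xi'\|$. By \eqref{eq:Jfacts},
\begin{equation}\label{eq:unstable}
|J\xi'|_T\le c\kappa^{-1/2}\|\xi'\|,\qquad \xi'\in\ran\Pi.
\end{equation}
As $\ker F\subset\ran\Pi$, this proves \eqref{eq:kill} for large $\kappa$.

{\em Step 2}: we show that, for large $T$, removing $\xi_u$ hardly increases the seminorm. By \eqref{eq:stable}, there are $c_s>0$ and $T_1\ge1$ such that
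\begin{equation}\label{eq:tail}
|\xi_s|_\infty\le c_s|\xi|_T,\qquad |\xi_s|_\infty\le|\xi_s|_{T_1}+\tfrac{\e}{3}|\xi|_T.
\end{equation}
Choose $c_u>0$ with $|\xi'|_{T_1}\le c_u\|\xi'\|$ for all $\xi'$, and put $K=3c_u(1+c_s)/\e$.

Take $w=w_0$ and a unit vector $\xi'\in\ran\Pi$. By (P1), $e^{\mu t}He^{Ft}\xi'$ is a nonzero exponential polynomial whose exponents have nonnegative real parts. It is not square integrable, so $|\xi'|_T$ increases to infinity with $T$. By compactness of the unit sphere, some $T_2\ge T_1$ gives $|\xi'|_{T_2}>K$ for all such $\xi'$. By continuity, this remains true on a smaller neighborhood of $w_0$. On that neighborhood, for every $T\ge T_2$ and every $\xi$,
\begin{equation}\label{eq:xiu}
K\|\xi_u\|\le|\xi_u|_T\le|\xi|_T+|\xi_s|_T\le(1+c_s)|\xi|_T.
\end{equation}
Thus $|\xi_u|_{T_1}\le\frac\e3|\xi|_T$, and \eqref{eq:tail} gives
\[
|\xi_s|_\infty\le|\xi|_{T_1}+|\xi_u|_{T_1}+\tfrac\e3|\xi|_T\le\big(1+\tfrac{2\e}3\big)|\xi|_T.
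\]

{\em Step 3}: conclusion. A shift of the integration variable gives $|e^{F\tau}\xi_s|_T\le e^{-\mu\tau}|\xi_s|_\infty$. Also $e^{F\tau}\xi_u\in\ran\Pi$. By \eqref{eq:Jfacts}, \eqref{eq:unstable} and \eqref{eq:xiu},
\[
|Je^{F\tau}\xi|_T\le|e^{F\tau}\xi_s|_T+c\kappa^{-1/2}\|e^{F\tau}\xi_u\|\le\Big[\big(1+\tfrac{2\e}3\big)e^{-\mu\tau}+c'\kappa^{-1/2}\Big]|\xi|_T.
\]
This implies \eqref{eq:contract} once $c'\kappa^{-1/2}\le\e e^{-\mu}/3$.
\pe

\subsection{Output feedback integral control}

The jump $\xi\mapsto J\xi$ involves the unknown matrices, their transposes and the unmeasured state. Nevertheless, it can be reproduced by the scalar filter
\begin{equation}\label{sys:filter}
\dot\eta=-k_1(t)\eta+k_2(t)(y-z),\qquad \dot u=k_3(t)\eta,
\end{equation}
with gains $k_1(t)\in\R$, $k_2(t)\in\R^{1\times p}$ and $k_3(t)\in\R^m$ that do not depend on $w$. We write $X=\col(\xi,\eta)$.

The construction uses three known ideas. Output derivatives are read with modulating functions \cite{shinbrot}, and the input is shaped as in generalized hold functions \cite{kabamba}. A square of an unknown gain is produced by alternating signs, much as in extremum seeking with unknown control directions \cite{scheinker}. The additional observation is that these second-order terms add up to the product $RR^\top Q$ in \eqref{eq:J}.

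\begin{lemj}\label{lem:realize}
Fix $T$ and $\kappa$. For every $\hat\e>0$ there are $\ell\in(0,\hat\e)$ and smooth gains $k_1,k_2,k_3$, compactly supported in $(0,\ell)$ and independent of $w$, with the following property. The transition matrix $\Phi$ of \eqref{sys:translated}, \eqref{sys:filter} over $[0,\ell]$ with $\dot z=0$ satisfies $\|\Phi-\diag(J,0)\|\le\hat\e$ for all $w\in\W$.
\end{lemj}

\pb
Call a continuous function $M\colon\W\to\R^{\nu\times\nu}$ \emph{realizable} if the statement holds with $M$ in place of $J$. Uniform limits of realizable functions are realizable. So are finite products, by concatenation of the gains.

{\em Step 1}: rank-one jumps. Let $\phi={\bm a}^\top Hg(F)$ and $\psi=F^jG{\bm b}$, where the real polynomial $g$, the integer $j\ge0$ and the vectors ${\bm a}\in\R^p$, ${\bm b}\in\R^m$ do not depend on $w$. We show that $I+\varrho\psi\phi$ is realizable for every $\varrho\in\R$.

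Fix a smooth function $\varphi\ge0$ with compact support in $(0,1)$ and integral one, and let $\varphi_h(t)=\varphi(t/h)/h$. We use three operations on $[0,h]$, each with only one nonzero gain:
\[
\begin{array}{lll}
\text{operation}&\text{gain}&\text{limit of the transition matrix as }h\to0\\[3pt]\hline\\[-8pt]
\text{erase}&k_1=\varphi_h/h&\diag(I,0)\\[4pt]
\text{read}&k_2=\big[g(-\tfrac{\dd}{\dd t})\varphi_h\big]{\bm a}^\top&\begin{bmatrix}I&0\\\phi&1\end{bmatrix}\\[12pt]
\text{write}&k_3=\varrho\,\varphi_h^{(j)}{\bm b}&\begin{bmatrix}I&\varrho\psi\\0&1\end{bmatrix}
\end{array}
\]
To verify the limits, note that the upper left block is always $e^{Fh}$, and that erasing multiplies $\eta$ by $e^{-1/h}$. Integration by parts shows that the off-diagonal blocks for reading and writing are
\begin{align*}
\int_0^hk_2(t)He^{Ft}\,\dd t&=\phi\int_0^h\varphi_h(t)e^{Ft}\,\dd t,\\
\int_0^he^{F(h-t)}Gk_3(t)\,\dd t&=\varrho\int_0^h\varphi_h(t)e^{F(h-t)}\,\dd t\ \psi.
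\end{align*}
All the limits are uniform on $\W$. The sequence erase, read, write, erase lasts $4h$, and its transition matrix tends uniformly to $\diag(I+\varrho\psi\phi,0)$.

{\em Step 2}: the product of the Gramians. Since $\phi\psi$ is a scalar, it equals $\psi^\top\phi^\top$. Hence
\begin{equation}\label{eq:square}
(I-\varrho\psi\phi)(I+\varrho\psi\phi)=I-\varrho^2\psi\psi^\top\phi^\top\phi
\end{equation}
is realizable. For an integer $D\ge1$ and $l=1,\dots,D$, set
\[
g_l(s)=\sqrt{T/D}\ e^{\mu lT/D}\sum_{k=0}^D\frac{(slT/D)^k}{k!},\qquad Q_D=\sum_{l=1}^Dg_l(F)^\top H^\top Hg_l(F).
\]
This is a Riemann sum for $Q$ with truncated exponentials, so $Q_D\to Q$ uniformly on $\W$. Let $\psi$ run over the columns of $R$, and let $\phi$ run over the rows of $Hg_1(F),\dots,Hg_D(F)$. Then $\sum\psi\psi^\top=RR^\top$ and $\sum\phi^\top\phi=Q_D$. The product of the matrices \eqref{eq:square} over all pairs $(\psi,\phi)$, in any fixed order, is realizable. For fixed $D$, it equals
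\[
I-\varrho^2RR^\top Q_D+\mathcal O(\varrho^4)
\]
uniformly on $\W$. With $\varrho^2=\kappa/D'$, its $D'$th power tends uniformly to $e^{-\kappa RR^\top Q_D}$ as the integer $D'$ tends to infinity. This exponential is therefore realizable. Letting $D\to\infty$ shows that $J$ is realizable.
\pe

We call the gains of Lemma \ref{lem:realize} a \emph{burst}. The periodic schedule alternates a rest of length $\tau$, on which the gains vanish and $\sigma=1$, with a burst of length $\ell$, on which $\sigma=0$. The next lemma shows that the gain from $\dot z$ to the gated tracking error can be made arbitrarily small.

\begin{lemj}\label{lem:track}
Suppose (P1) and (P2) hold, and let $0<\lm<\mu$ and $0<\delta\le1$. There is a periodic schedule, independent of $w$, for which $\sigma$ is a $\delta$-gate and the following holds. For every $w\in\W$, every time shift of the schedule, and every locally Lipschitz $z$ that is constant on each burst, the solutions of \eqref{sys:translated}, \eqref{sys:filter} satisfy
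\begin{equation}\label{eq:trackgain}
\|\sigma H\xi\|_{\lm,t}\le c\|X(0)\|+\delta\|\dot z\|_{\lm,t},\qquad
\|X\|_{\lm,t}\le c\big(\|X(0)\|+\|\dot z\|_{\lm,t}\big)
\end{equation}
for all $t>0$. The constant $c$ does not depend on $z$ or on the shift.
\end{lemj}

\pb
{\em Step 1}: choice of the schedule. Put $\tau=\delta e^{-\lm}/2$. Choose $\theta<1$, $\theta_1$ and $\e>0$ such that
\begin{equation}\label{eq:choices}
(1+\e)e^{-\mu\tau}<\theta_1<\theta e^{-\lm\tau},\qquad 3c_0e^\lm\e\le1-\theta.
\end{equation}
This is possible because $\lm<\mu$. Take $T$ and $\kappa$ from Lemma \ref{lem:jump}, and recall that $c_0$ does not depend on them.

The subspace $\ker Q$ is the unobservable subspace of $(F,G,H)$. It is $F$-invariant, and $J$ is the identity on it. By (P1), the eigenvalues of $Je^{F\tau}$ on $\ker Q$ have modulus less than $e^{-\mu\tau}$. On $\R^\nu/\ker Q$, the seminorm $|\cdot|_T$ is a norm and \eqref{eq:contract} applies. Thus $M_0=\diag(Je^{F\tau},0)$ has spectral radius less than $\theta_1$ for every $w$. By compactness, its resolvent is uniformly bounded on the circle of radius $\theta_1$. Cauchy's formula then gives $\|M_0^k\|\le c_M\theta_1^k$ for all $k\ge0$ and $w\in\W$.

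Choose $\e'>0$ with $\e'c_M\max_w\|J\|\le\e$, and define the $w$-dependent norm
\[
V(X)=|\xi|_T+\e'\sup_{k\ge0}\theta_1^{-k}\|M_0^kX\|.
\]
It satisfies $\e'\|X\|\le V(X)\le c\|X\|$. By \eqref{eq:contract}, \eqref{eq:kill} and (P2),
\[
V(M_0X)\le\theta_1V(X),\qquad V\big(\col(JH^\top\Delta,0)\big)\le2\e\|\Delta\|\quad\text{for }\Delta\in\R^p.
\]
Now take a burst from Lemma \ref{lem:realize}. If $\hat\e$ is small enough, then $\ell\le\delta\tau$ and, for all $X$, $\Delta$ and $w$,
\begin{equation}\label{eq:onestep}
\begin{split}
V\big(\Phi\col(e^{F\tau}\xi-H^\top\Delta,\eta)\big)&\le(\theta_1+c\hat\e)V(X)+(2\e+c\hat\e)\|\Delta\|\\
&\le\theta e^{-\lm(\tau+\ell)}V(X)+3\e\|\Delta\|.
\end{split}
\end{equation}
Here $c$ does not depend on $\hat\e$. The period $\tau+\ell$ is at most one, and $\sigma$ is a $\delta$-gate.

{\em Step 2}: the estimates. Let the rests start at $t_k=t_0+k(\tau+\ell)$, where $t_0\le0<t_1$. Extend $z$ as a constant to $[t_0,0]$ and solve the linear equations backward. This gives $\|X(t_0)\|\le c\|X(0)\|$.

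Fix $t>0$ and put $Z=\|\dot z\|_{\lm,t}$. For $s\in[t_k,t_k+\tau]$ with $s\le t$, we have $\eta(s)=\eta(t_k)$ and, by (P2),
\begin{equation}\label{eq:rest}
\xi(s)=e^{F(s-t_k)}\xi(t_k)-H^\top\big(z(s)-z(t_k)\big),\qquad
e^{\lm t_{k+1}}\|z(s)-z(t_k)\|\le\tau e^\lm Z=\frac{\delta Z}2.
\end{equation}
Let $V_k=e^{\lm t_k}V(X(t_k))$. Since $z$ is constant on each burst, \eqref{eq:onestep} and \eqref{eq:rest} give $V_{k+1}\le\theta V_k+\frac32\e\delta Z$ whenever $t_{k+1}\le t$. By \eqref{eq:choices},
\begin{equation}\label{eq:Vk}
V_k\le V_0+\frac{3\e\delta Z}{2(1-\theta)}\le V_0+\frac{\delta Z}{2c_0e^\lm}\qquad\text{whenever }t_k\le t.
\end{equation}
On the $k$th rest, \eqref{eq:c0}, \eqref{eq:rest} and \eqref{eq:Vk} yield
\[
e^{\lm s}\|H\xi(s)\|\le c_0e^\lm V_k+\frac{\delta Z}2\le c_0e^\lm V_0+\delta Z.
\]
This is the first inequality in \eqref{eq:trackgain}. The coefficients of the system are bounded, so $\|X(s)\|\le c(\|X(t_k)\|+\int_{t_k}^s\|\dot z\|)$ on $[t_k,t_{k+1}]$. The second inequality now follows from \eqref{eq:Vk}.
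\pe

Combining the generator with the local compensators gives the controller
\begin{equation}\label{ctr:output}
\begin{split}
\dot u_i&=k_{i3}(t)\eta_i,\\
\dot\eta_i&=-k_{i1}(t)\eta_i+k_{i2}(t)(y_i-z_i),\\
\dot z_i&=-\sigma_i(t)\Big[\frac{\alpha}{\hat r_i}\nabla f_i(y_i)+2\beta\sum\nolimits_{j}a_{ij}(z_i-z_j)+\beta\sum\nolimits_{j}a_{ij}(v_i-v_j)\Big],\\
\dot v_i&=\beta\sum\nolimits_{j}a_{ij}(z_i-z_j),
\end{split}
\end{equation}
where $\eta_i\in\R$, and $\hat r_i$ either equals $r_i$ or is produced by \eqref{sys:eigen}. We can now state the main theorem.

\begin{thmj}\label{thm:main}
Suppose Assumptions \ref{ass:cost}--\ref{ass:plant} hold, and let $0<\lm<\lm^*$. There are constants $\alpha,\beta,\rho$, smooth periodic gains $k_{i1},k_{i2},k_{i3}$ and periodic gates $\sigma_i$, all independent of $w$, for which \eqref{ctr:output} solves the robust DOOC problem. Moreover, for all initial values of $x_i,u_i,\eta_i,z_i,v_i$ and arbitrary time shifts of the individual schedules, all closed-loop states converge and
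\begin{equation}\label{eq:rate}
\|y_i(t)-y^*\|+\|x_i(t)-x_i(\infty)\|+\|u_i(t)-u_i(\infty)\|\le c\,\Omega\,e^{-\lm t},\qquad t\ge0.
\end{equation}
Here $\Omega=\Omega_0+\sum_j\|X_j(0)\|$, and $c$ is the same for all parameters, disturbances, admissible costs, initial values and shifts.
\end{thmj}

\pb
We use a small-gain argument, as is usual with real-time gradients \cite{embedded,liu}. Take $\alpha,\beta,\rho,\gamma,\delta_0$ from Lemma \ref{lem:generator}. They do not depend on the local schedules. Choose $\mu\in(\lm,\lm^*)$ and apply Lemma \ref{lem:track} to each agent with
\[
\delta=\min\{1,\ \delta_0,\ 1/(2N\gamma)\}.
\]
The signals $\hat r_i$ are fixed functions of time, bounded away from zero. The remaining closed-loop equations are globally Lipschitz in the state and piecewise continuous in time. Hence the solutions exist on $[0,\infty)$, and all the norms below are finite.

Because of the gate, $z_i$ is constant on each burst of agent $i$. Thus \eqref{eq:trackgain} applies, and substituting it into \eqref{eq:gengain} gives
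\[
\|\zeta\|_{\lm,t}+\|\dot z\|_{\lm,t}\le c\,\Omega+N\gamma\delta\|\dot z\|_{\lm,t}\le c\,\Omega+\tfrac12\|\dot z\|_{\lm,t}.
\]
So $\|\zeta\|_{\lm,t}$ and $\|\dot z\|_{\lm,t}$ are at most $2c\,\Omega$ for every $t$. The second inequality in \eqref{eq:trackgain} then gives $\|X_i(t)\|\le c\,\Omega e^{-\lm t}$.

Since $y_i-y^*=H_i\xi_i+(z_i-y^*)$, the output bound follows from \eqref{eq:zrec}. Next, $\dot x_i$ is a block of $\xi_i$, while $\dot u_i=k_{i3}\eta_i$ and $\dot v=\beta LM_2\bar z_2$. All three are bounded by $c\,\Omega e^{-\lm t}$. Integrating over $[t,\infty)$ shows that $x_i$, $u_i$ and $v$ converge, and proves \eqref{eq:rate}.
\pe

\begin{remj}
Theorem \ref{thm:main} implies the solvability assertion of \cite[Theorem 1]{source}. For SISO agents on a weight-balanced digraph, \eqref{ctr:output} has four states per agent, whatever the relative degree. The parameters are chosen in this order: $\alpha,\beta,\rho$; then $\delta,\tau$; then $T,\kappa$; and finally $D,D',h$. As in \cite{source}, the choice uses knowledge of $\W$, $\underline l$, $\bar l$ and the digraph. The burst gains grow like powers of $1/h$, and the constant in \eqref{eq:rate} may be very large. We prove no useful bound on peaking or on sensitivity to noise.
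\end{remj}

\begin{remj}
Property (P2) is needed only for the terms containing $\dot z$. With those terms removed, the proof of Lemma \ref{lem:track} shows that every compact set of stabilizable and detectable triples $(F,G,H)$ of fixed dimensions is exponentially stabilized by one linear periodic controller of order one. Compared with the stabilization part of \cite{miller}, this allows multivariable and non-minimal plants and needs a single controller state. It does not provide the near optimal LQR cost obtained there.
\end{remj}

Sinusoidal disturbances of known frequencies, as considered in \cite{zhangnonlinear}, only require a larger internal model.

\begin{corj}
Let $\Gamma$ be a real monic polynomial whose roots are simple, lie on the imaginary axis, and include $0$. Suppose Assumptions \ref{ass:cost}--\ref{ass:plant} hold, \eqref{eq:rank} holds at every root of $\Gamma$, and the disturbances satisfy $\Gamma(\frac{\dd}{\dd t})d_i=0$. Replace $\dot u_i$ by $\Gamma(\frac{\dd}{\dd t})u_i$ in \eqref{ctr:output}. For every $\lm\in(0,\lm^*)$, the controller parameters can be chosen, independently of $w$, so that all states are bounded and $y_i(t)-y^*=\mathcal O(e^{-\lm t})$.
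\end{corj}

\pb
Drop the index $i$, let $k=\deg\Gamma$, and put $\xi=\col(\Gamma(\frac{\dd}{\dd t})x,\ y-z,\ \dot y,\dots,y^{(k-1)})$. Since $\Gamma(0)=0$, equation \eqref{sys:translated} holds with $\Gamma(\frac{\dd}{\dd t})u$ in place of $\dot u$ and
\[
F=\begin{bmatrix}A&0\\E_kC&S_\Gamma\end{bmatrix},\qquad G=\begin{bmatrix}B\\0\end{bmatrix},\qquad H=\begin{bmatrix}0&E_1^\top\end{bmatrix}.
\]
Here $S_\Gamma$ is the block companion matrix of $\Gamma$, and $E_j$ is the $j$th block column of $I_{kp}$. Since $S_\Gamma E_1=0$, (P2) holds.

An eigenvector of $F$ in $\ker H$ has a zero lower block, so its eigenvalue is unobservable for the agent. Next, let $[l_1\ l_2]$ be a left eigenvector for $s$ with $l_1B=0$. If $\Gamma(s)=0$, then \eqref{eq:rank} gives $l_1=0$ and $l_2E_k=0$, which contradicts the controllability of $(S_\Gamma,E_k)$. So $\Gamma(s)\ne0$ and $l_2=0$, and $s$ is uncontrollable for the agent. Hence (P1) holds for $\mu\in(0,\lm^*)$.

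The proof of Theorem \ref{thm:main} now shows that $\zeta$, $\dot v$ and all $X_i$ are $\mathcal O(e^{-\lm t})$. In particular, $\Gamma(\frac{\dd}{\dd t})x$ and $\Gamma(\frac{\dd}{\dd t})u$ are integrable. As the roots of $\Gamma$ are simple and imaginary, $x,u,\dot u,\dots,u^{(k-1)}$ are bounded.
\pe

\subsection{Necessity and sharpness}

We return to constant disturbances. By an \emph{arbitrary controller} we mean any causal rule that determines the inputs from the outputs. It may be centralized and nonlinear, and it may know $w$ and the cost functions, but not $x_i(0)$ or $d_i$.

\begin{thmj}\label{thm:converse}
Consider the agents \eqref{sys:agent} with the class of costs in Assumption \ref{ass:cost}.
\begin{itemize}
\item[(i)] If for each $w\in\W$ some arbitrary controller meets the convergence requirements of Section \ref{sec:form}, then Assumption \ref{ass:plant} holds. Consequently, under Assumption \ref{ass:graph}, the robust DOOC problem is solvable if and only if Assumption \ref{ass:plant} holds.
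\item[(ii)] If these controllers give $x_i(t)-x_i(\infty)=\mathcal O(e^{-\lm t})$ for all $i$, $w$ and all trajectories, then $\lm\le\lm^*$.
\item[(iii)] Let Assumption \ref{ass:plant} hold, and suppose that $m_i=p$, $C_i(w)B_i(w)=0$ and $\tr A_i(w)\ge0$ for some $i$ and $w$. Consider a tracking compensator with zero reference,
\[
\dot\chi=K_1(t)\chi+K_2(t)y_i,\qquad u_i=K_3(t)\chi+K_4(t)y_i,
\]
whose coefficients are piecewise continuous and have a common period. Suppose that it makes this agent's loop asymptotically stable, and that for every $d_i$ it gives $y_i\to0$ with convergent $x_i$ and $u_i$. Then $\dim\chi\ge m_i+1$.
\end{itemize}
\end{thmj}

\pb
We fix $i$ and $w$ and omit them.

(i) and (ii). Since $x$ and $u$ converge, $\dot x$ converges, necessarily to zero. Thus $Ax(\infty)+Bu(\infty)=-d$ and $Cx(\infty)=y^*$. The vector $d$ is arbitrary, and translating the costs makes $y^*$ arbitrary. This proves \eqref{eq:rank} at $s=0$. In particular, $0$ is not an uncontrollable eigenvalue.

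Suppose that $Ab=0$ and $Cb=0$ for some real $b\ne0$. If $x(t)$ is a closed-loop trajectory for $d$, then $x(t)+tb$ is one for $d+b$, because the inputs and outputs are unchanged. They cannot both converge. Hence every hidden eigenvalue $s$ is nonzero.

If $s$ is uncontrollable, take a complex row $l\neq0$ with $lA=sl$ and $lB=0$. For $d=0$ we have $lx(t)=e^{st}lx(0)$, and we may choose $lx(0)\ne0$. If $s$ is unobservable, take an eigenvector $b$ with $Cb=0$. Along with $x(t)$, both $x(t)+\re(e^{st}b)$ and $x(t)+\im(e^{st}b)$ are closed-loop trajectories.

In either case, $e^{st}$ is a linear combination of components of closed-loop state trajectories. It therefore converges, which forces $\re s<0$. With Theorem \ref{thm:main}, this proves (i). Under the hypothesis of (ii), it also gives $e^{st}=\mathcal O(e^{-\lm t})$, so $\lm\le-\re s$.

(iii) Given $u^*\in\R^m$, take $d=-Bu^*$. The stable periodic loop has a solution with the period of the coefficients. On this solution $x$ and $u$ are periodic and convergent, hence constant, and $y=0$. The matrix in \eqref{eq:rank} is square and nonsingular at $s=0$, so $x=0$ and $u=u^*$. Thus $\dot\chi=K_1\chi$ has a periodic solution with $K_3\chi=u^*$. As $u^*$ is arbitrary, the monodromy matrix of $K_1$ fixes a subspace of dimension at least $m$. In particular, $\dim\chi\ge m$.

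If $\dim\chi=m$, this monodromy matrix is the identity, so $\tr K_1$ has zero mean. The trace of the closed-loop matrix is
\[
\tr A+\tr(K_4CB)+\tr K_1=\tr A+\tr K_1.
\]
By Liouville's formula, the closed-loop monodromy matrix has determinant at least one. This contradicts asymptotic stability.
\pe

For $m_i=p$, the compensator \eqref{sys:filter} with state $\col(u_i,\eta_i)$ satisfies the hypotheses on the compensator in (iii), by Lemma \ref{lem:track} and \eqref{eq:rank}. It therefore attains the lower bound. We make no such claim for the order of the generator.

\section{Examples}\label{sec:ex}

Both examples are verified analytically. The costs and the digraph are arbitrary, subject to Assumptions \ref{ass:cost} and \ref{ass:graph}.

{\it Example 1}. Consider the chains of integrators
\[
y_i^{(n_i)}=b_iu_i+\bar d_i,\qquad \tfrac12\le|b_i|\le2,
\]
with unknown constants $b_i$ and $\bar d_i$. For $n_i=2$ and $b_i>0$, this is the vertical aircraft model of \cite{source} with unit nominal mass and gravity as the disturbance. The standard realizations are minimal and have no zeros, so Assumption \ref{ass:plant} holds and $\lm^*=\infty$. Theorem \ref{thm:main} gives any prescribed exponential rate, with a second-order tracking compensator for each agent. For $n_i\ge2$, this order is minimal in the sense of Theorem \ref{thm:converse}(iii). Unlike the real-time gradient design in \cite[Theorem 2]{direction}, ours measures no output derivatives and allows the unknown signs to differ. On the other hand, it needs bounds on $|b_i|$.

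{\it Example 2}. Let each agent have its own pair of parameters in the connected compact set
\[
\W_0=\{(w_1,w_2):\ |w_1|\le2,\ |w_2|\le2,\ w_1w_2\ge-\tfrac12\},
\]
with
\[
A=\begin{bmatrix}0&1\\w_2&w_2-1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&w_1\end{bmatrix}.
\]
The transfer function is $b(s)/a(s)$, where $b(s)=1+w_1s$ and $a(s)=(s+1)(s-w_2)$. As $w_1$ decreases through zero, the relative degree jumps at $w_1=0$, the high-frequency gain changes sign, and the agent becomes non-minimum-phase. So all three structural hypotheses of \cite{source} fail.

The pair $(A,B)$ is always controllable, and $b(0)=1$ gives \eqref{eq:rank} at $s=0$. Since $b(w_2)\ge\frac12$, the only hidden eigenvalue is $-1$, which is unobservable when $w_1=1$. Thus Assumption \ref{ass:plant} holds and $\lm^*=1$. The controller \eqref{ctr:output} achieves every rate below one, and no controller achieves a larger rate than one for the states.

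This family also shows why we use time-varying gains. Consider any finite-dimensional protocol that becomes linear, time-invariant and proper when $f_i(y)=\bar ly^2/2$, as the one in \cite{source} does. Fix the parameters of agents $2,\dots,N$. The transfer function from $y_1$ to $u_1$ through the rest of the network is then $-b_c/a_c$, where $a_c$ and $b_c$ are coprime, $a_c$ is monic, and $\deg b_c\le\deg a_c$. The polynomial $P=aa_c+bb_c$ is monic.

For the parameters $(-2,0)$ and $(0,2)$ of agent 1, the pair $(a(1),b(1))$ equals $(2,-1)$ and $(-2,1)$, respectively. So $P(1)\le0$ in at least one case, and $P$ then has a real root $s_0\ge1$. Both realizations are observable, so we can change $x_1(0)$ by a vector whose free output response has Laplace transform $1/a$. This changes $y_1$ and $u_1$ by signals with transforms $a_c/P$ and $-b_c/P$. By coprimeness, at least one of them has a pole at $s_0$ and is unbounded. Hence no such protocol, of any order, solves the robust DOOC problem for this family.

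\section{Conclusion}\label{sec:con}

We considered compact families of linear agents on a fixed strongly connected digraph, with Lipschitz gradients and a strongly convex global cost. Robust optimal consensus with convergent states and inputs is possible exactly when each member of the family satisfies the classical conditions for integral control. Integrators, one periodic scalar filter per agent and a gated signal generator then attain every exponential rate below the limit set by the hidden modes. Quantitative bounds on peaking and noise amplification, and extensions to nonlinear agents, remain open for this design.

\end{document}
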